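\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Finite coverings by convex components and\\ undecidability of the reduction of exhausters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Every set is the union of its convex components, and every real-valued function is the lower envelope of its minimal convex majorants. We ask whether a smallest subfamily with the same property can be found. We prove that, for some fixed $k$, no algorithm decides whether a given finite union of compact convex semialgebraic sets in $\R^3$ is a union of $k$ convex sets. For some of these unions, every smallest convex covering has a member that is neither computable nor definable in any o-minimal structure. In a fixed higher dimension the problem is undecidable for $k=3$. Both thresholds are sharp: in the plane, and for $k=2$ in any dimension, the problem is decidable and the convex sets can be taken semialgebraic. As an application, no algorithm reduces a finite semialgebraic exhauster in $\R^4$ to one of least cardinality, and smallest exhaustive subfamilies of a Demyanov--Rubinov superdifferential may all be noncomputable.
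\end{abstract}

\noindent\textbf{AMS classification:} 49J52, 52A30, 03D35, 14P10

\section{Introduction}

By Minkowski duality, a sublinear function on $\R^n$ is determined by one compact convex set. Demyanov and Rubinov \cite{DR95} represented upper semicontinuous positively homogeneous (p.h.) functions as lower envelopes of sublinear ones. Demyanov \cite{Dem99} called the corresponding family of compact convex sets an \textit{upper exhauster}. One function has many exhausters, and this is the main obstacle to using them as dual objects.

There are two approaches to this obstacle. Gorokhovik \cite{Gor} singled out a canonical exhaustive family, the family $\Sigma^+(f)$ of all minimal convex majorants of $f$. Their epigraphs are the \textit{convex components}, or maximal convex subsets, of the epigraph of $f$. Applied to a directional derivative, this construction gives the Demyanov--Rubinov superdifferential. The family comes from Zorn's lemma and is usually very large. The other approach is to \textit{reduce} a given exhauster. Notions of minimality and reduction procedures were developed by Roshchina \cite{Ros}, by Grzybowski, Pallaschke and Urba\'nski \cite{GPU}, and in later work such as \cite{Toz}.

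Both approaches lead to the same question. Suppose that a function is given explicitly as the minimum of finitely many convex functions. Can one find a smallest exhaustive subfamily of $\Sigma^+(f)$, or at least its cardinality? For sets, this asks for the \textit{convexity number} $\gamma(Q)$, the least number of convex components that cover $Q$.

For polygons the question is well understood. Bounding $\gamma(Q)$ is decidable, NP-hard \cite{CR}, and in fact complete for the existential theory of the reals \cite{Abr}. For semialgebraic data there are reasons to expect a positive answer as well. Tarski's theorem decides whether a set is convex and whether a given member of a covering can be deleted. Some arguments of convex analysis that rest on Zorn's lemma, notably the proof of Kirszbraun's theorem, have semialgebraic replacements \cite{AF}.

We show that the answer is negative from dimension three on. We know of no earlier undecidability result for finite convex coverings.

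Section \ref{sec2} treats the decidable cases. If a closed semialgebraic set is a union of $k$ convex sets, and either the set is planar or $k\le2$, then it is a union of $k$ semialgebraic convex sets (Theorem \ref{th:dec}).

Section \ref{sec3} encodes a register machine by conditions on subsets of the real line, in a way that tolerates small errors. The arithmetic coding is that of Minsky \cite{Min} and Conway \cite{Con}.

Section \ref{sec4} contains the main result, Theorem \ref{th:main}. For a fixed $k$, the inequality $\gamma(Q)\le k$ is undecidable for compact semialgebraic $Q\subset\R^3$, and optimal coverings may be neither computable nor o-minimally definable. The information is stored on circles of the unit sphere and is moved between them by inversions. As in the hardness proofs for polygons \cite{CR,Abr}, spikes assign a role to each convex piece.

Section \ref{sec5} shows that, in a fixed higher dimension, one cannot decide whether a union of four convex sets is a union of three (Theorem \ref{th:three}). Here we adapt the idea of placing a graph on the edges of a neighbourly convex body, which is due to Kojman, Perles and Shelah \cite{KPS}; see also \cite{Cib}.

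Section \ref{sec6} transfers these results to minimal convex majorants and exhausters (Theorem \ref{th:fun}).

\section{Finite coverings by convex components: the decidable cases}\label{sec2}

For semialgebraic geometry we refer to \cite{BCR}. As an input of an algorithm, a semialgebraic set or function is given by a formula with integer coefficients. By Tarski's theorem, such formulas may contain quantifiers and real algebraic parameters, and the truth of a sentence is decidable.

We call a set or function \textit{tame} if it is definable in some o-minimal expansion of the real field. We use only one property of a tame set: its preimage under a semialgebraic map of an interval is a finite union of intervals and points.

A function is \textit{computable} if its values at algebraic points can be computed to any prescribed accuracy. A set is \textit{co-enumerable} if the algebraic points outside it form a recursively enumerable set. If $g$ is computable, then $\{g\le0\}$ is co-enumerable. In particular, so is every closed set with a computable distance function.

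We need two classical theorems.
\begin{itemize}
\item A set $Q$ is a union of $k$ convex sets if and only if each finite subset of $Q$ splits into $k$ parts whose convex hulls lie in $Q$ \cite{LHK}.
\item A closed, connected, locally convex subset of $\R^n$ is convex (Tietze and Nakajima; see \cite{Val}). Local convexity means that each point of the set has a neighbourhood meeting the set in a convex set.
\end{itemize}
For finite subsets of a given size, the first condition is a first-order sentence. Hence the inputs $(Q,k)$ with $\gamma(Q)>k$ are recursively enumerable.

The case $k=2$ below is related to McKinney's description of unions of two convex sets \cite{McK}.

\begin{theorem}\label{th:dec}
Let $Q\subset\R^n$ be closed and semialgebraic, and let $n\le2$ or $k\le2$. If $\gamma(Q)\le k$, then $Q$ is a union of $k$ semialgebraic convex sets. In these cases the inequality $\gamma(Q)\le k$ is decidable.
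\end{theorem}

\begin{proof}
Let $Q=C_1\cup\dots\cup C_k$ with $C_i$ convex. We may take the $C_i$ closed. The cases $n=1$ and $k=1$ are trivial.

Let $k=2$, and let $\Omega$ be the semialgebraic set of pairs $(x,y)\in Q^2$ with $[x,y]\not\subset Q$. It is the disjoint union of the relatively closed sets $\Omega\cap(C_1\times C_2)$ and $\Omega\cap(C_2\times C_1)$. Each of them is a union of connected components of $\Omega$, and so is semialgebraic. Let $A_1\subset C_1$ and $A_2\subset C_2$ be their projections to the first factor. The remaining points of $Q$ see all of $Q$, so they form the convex kernel $K$ of $Q$. The sets $\conv(A_i\cup K)$ lie in $Q$ and cover it.

Let $n=2$. Outside a finite set $\Lambda\subset\partial Q$, the boundary is locally a $C^2$ arc that is straight or has nonvanishing curvature. There $Q$ is locally either the arc or the arc together with one of its sides. If the arc is curved, some $C_i$ contains a subarc and hence its chords, so $Q$ contains the convex side. Thus $Q$ is locally convex outside $\Lambda$.

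If $C_i$ has empty interior, it is semialgebraic. Otherwise, separate each point of $\Lambda$ from $\operatorname{int}C_i$ by a line. This gives an open convex polygonal set $O\supset\operatorname{int}C_i$ that misses $\Lambda$. Let $D$ be the connected component of $Q\cap O$ containing $\operatorname{int}C_i$. Any two points of $D$ are joined by a path in $Q\cap O'$ for some compact convex $O'\subset O$. By the Tietze--Nakajima theorem, the components of $Q\cap O'$ are convex. Hence $D$ is convex. Its closure is semialgebraic and lies between $C_i$ and $Q$.

Finally, consider the statement that $k$ given formulas define, for some values of their parameters, convex sets with union $Q$. It is a first-order sentence. So in these cases the inputs with $\gamma(Q)\le k$ are recursively enumerable too.
\end{proof}

\section{Systems of clauses on the real line}\label{sec3}

Our \textit{unknowns} are subsets of $\R$. A \textit{literal} is an expression $\varphi(s)\in P$ (positive) or $\varphi(s)\notin P$ (negative). Here $P$ is an unknown and $\varphi$ is an increasing affine function with rational coefficients. A \textit{clause} is a nonempty finite list of literals. A \textit{scheme} is a finite list of clauses in which every unknown occurs with both signs.

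A \textit{system} is a scheme together with a semialgebraic \textit{domain} $I_v\subset\R$ for each clause $v$. It lies \textit{above} $s_0$ if $I_v$ and $\varphi(I_v)$ are contained in $[s_0,\infty)$ for every literal of every clause $v$. A \textit{solution} is a choice of sets for the unknowns such that, for each $v$ and each $s\in I_v$, some literal of $v$ is true.

We measure errors in the metric $d(\tau,\tau')=|\tau^3-\tau'^3|$. Note that
\begin{equation}\label{eq:metric}
\tau\ge1,\quad d(\tau,\tau')\le c\le1\quad\Longrightarrow\quad|\tau-\tau'|\le c/\tau^2.
\end{equation}
A literal holds at $s$ \textit{with margin} $c$ if it stays true when $\varphi(s)$ is replaced by any $\tau$ with $d(\tau,\varphi(s))\le c$. A solution has margin $c$ if, for each $v$ and each $s\in I_v$, some literal of $v$ holds with margin $c$.

For $i=0,1$, let $E_i$ be the set of $n\ge1$ such that the $n$th program halts on input $n$ with output $i$. These are disjoint complete recursively enumerable sets, and no recursive set contains one of them and misses the other \cite{Soa}.

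\begin{proposition}\label{pr:sys}
There are a scheme with a distinguished unknown $A$ and a number $c>0$ with the following property. For every $s_0$ there are computable sequences of integers $a_n\to\infty$ and of systems $S_n$ above $s_0$, all with this scheme, such that:
\begin{itemize}
\item[(i)] if $n\in E_0$, then $S_n$ has no solution;
\item[(ii)] if $n\notin E_0$, then $S_n$ has a solution with margin $c$;
\item[(iii)] in every solution of $S_n$ one has $a_m\in A$ for all $m\in E_1$ and $a_m\notin A$ for all $m\in E_0$.
\end{itemize}
\end{proposition}

\begin{proof}
Take a register machine \cite{Min} with final states $0$ and $1$ that reaches state $i$ from input $n$ exactly when $n\in E_i$. Each instruction either adds $1$ to a register, or tests a register for zero and subtracts $1$ if it is nonzero.

Assign distinct primes to the states and registers, with $2$ for the input register and $3$ for the initial state. Code a configuration by the prime of its state times the product of the register primes raised to their contents. Let $q$ be the product of all these primes. The residue $j$ of a code modulo $q$ determines the state and which registers vanish. Let $H_0,H_1\subset\mathbb Z/q$ be the residues of codes in the two final states. For $j\notin H_0\cup H_1$, a step of the machine multiplies the code by a positive rational $c_j$. Put $c_j=1$ if no code has residue $j$.

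Let $L\ge3$ be a multiple of $q$ such that $L$ and all $c_jL$ exceed $\max(s_0,1)$. Put $a_n=3(L+1)2^n$. The unknowns are $A$ and $N_j$, $j\in\mathbb Z/q$. We write the clauses as implications:
\begin{enumerate}
\item $s\in N_0$, with domain $\{L\}$;
\item $s\in N_j\Rightarrow s+1\in N_{j+1}$, for all $j$;
\item $(s\in N_j$ and $c_js\in N_{j'})\Rightarrow(s\in A\Leftrightarrow c_js\in A)$, for $j\notin H_0\cup H_1$ and all $j'$ (two clauses each);
\item $s\in N_j\Rightarrow s\in A$ for $j\in H_1$, and $s\in N_j\Rightarrow s\notin A$ for $j\in H_0$;
\item $s\in A$, with domain $\{a_n\}$.
\end{enumerate}
Clauses 2--4 have domain $[L,\infty)$.

In any solution, $N_j$ contains all integers $x\ge L$ of residue $j$. Multiply the codes of a run by $L+1$. This preserves their residues and makes them larger than $L$. By clause 3, membership in $A$ is constant along the resulting sequence. Clause 4 now gives (iii), and clause 5 gives (i).

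For (ii), choose $0<\varepsilon\le1/12$ such that $2\varepsilon(1+c_j)$ is less than the reciprocal of the denominator of $c_j$ for all $j$. Put $c=\varepsilon/6$ and $\varepsilon_x=\varepsilon(1-1/x)$. Starting from an integer $x\ge L$, multiply repeatedly by $c_j$, where $j$ is the current residue. Continue as long as $j\notin H_0\cup H_1$ and the result is an integer $\ge L$. Let $S$ be the set of starting points from which no residue in $H_0$ is reached. Put
\[
N_j=\bigcup_{x\ge L,\ x\equiv j}[x-\varepsilon_x,x+\varepsilon_x],\qquad
A=\bigcup_{x\in S}[x-\tfrac13,x+\tfrac13].
\]
By \eqref{eq:metric}, clauses 1 and 5 hold with margin $c$, since $a_n\in S$.

Consider clause 2. If $\dist(s,N_j)>c/s^2$, its negative literal holds with margin $c$. Otherwise $|s-x|\le\varepsilon_x+c/s^2$ for an integer $x\ge L$ of residue $j$. Then its positive literal holds with margin $c$, because
\[
\frac{2c}{s^2}\le\frac{\varepsilon}{3(x-1)^2}\le\frac{\varepsilon}{x(x+1)}=\varepsilon_{x+1}-\varepsilon_x.
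\]

In clause 3, one of the literals $s\notin N_j$ and $c_js\notin N_{j'}$ holds with margin $c$, unless $|s-x|\le2\varepsilon$ and $|c_js-y|\le2\varepsilon$ for integers $x,y\ge L$ with $x\equiv j$. In that case $y=c_jx$ by the choice of $\varepsilon$. So $x\in S$ if and only if $y\in S$, and one of the literals with $A$ holds with margin $c$. Clause 4 is checked in the same way.
\end{proof}

Next we reduce the number of occurrences of each unknown by making copies of it, as is customary for Boolean formulas. A \textit{refinement} of a scheme is obtained as follows. For each unknown $P$ introduce copies $P^0,\dots,P^m$, where $m$ may depend on $P$. Replace the occurrences of $P$ by distinct copies, including $P^0$ and $P^m$, so that positive occurrences get smaller superscripts than negative ones. Add the \textit{inclusion clauses}
\[
s\notin P^{i-1}\ \text{ or }\ s\in P^i\qquad(1\le i\le m).
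\]
For a system above $s_0$, these clauses get the domain $[s_0,\infty)$. A \textit{middle copy} is one that comes after all copies replacing positive occurrences and before all copies replacing negative ones.

\begin{lemma}\label{l:ref}
A solution with margin $c$ yields a solution of the refined system with margin $c'>0$, where $c'$ depends only on $c$ and the refined scheme. Conversely, given a solution of the refined system, any choice of one middle copy of each unknown solves the original system.
\end{lemma}

\begin{proof}
Put $P^i=\{\tau:d(\tau,P)\le ic/(2m)\}$. An original literal that held with margin $c$ now holds with margin $c/4$. If $d(s,P)\le(i-\frac12)c/(2m)$, then $s\in P^i$ with margin $c/(4m)$. Otherwise $s\notin P^{i-1}$ with that margin. The converse holds because in any solution the copies increase on $[s_0,\infty)$.
\end{proof}

\section{Coverings by convex components in three-dimensional space}\label{sec4}

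Identify the unit sphere $S^2\subset\R^3$ with $\mathbb C\cup\{\infty\}$ by stereographic projection. Let $\mathcal M$ be the group generated by inversions in circles; see \cite{Bea}. It has two connected components, and each element of the identity component is a product of four inversions.

Let $\mathcal R^+$ and $\mathcal R^-$ consist of the inversions in Euclidean circles lying in the open upper and the open lower half-plane, respectively. Put $\mathcal R=\mathcal R^+\cup\mathcal R^-$. For $\sigma\in\mathcal R$, the point $\sigma(\infty)$ is the centre of the circle. Each $g\in\mathcal M$ parametrizes a circle $g(\widehat\R)\subset S^2$, where $\widehat\R=\R\cup\{\infty\}$.

\begin{lemma}\label{l:exp}
Let $g\in\mathcal M$ and $\sigma\in\mathcal R^+$. Let $H$ be the closed lower half-plane together with $\infty$. There are affine functions $\ell_\tau$ on $\R^3$, continuous in $\tau\in\widehat\R$, such that $\ell_\tau$ vanishes at $g(\tau)$ and $g\sigma(\tau)$ and is negative on the rest of $g(H)\cup g\sigma(H)$. The same holds for $\sigma\in\mathcal R^-$ and the upper half-plane.
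\end{lemma}

\begin{proof}
The fixed circle of the inversion $g\sigma g^{-1}$ misses the closed cap $g(H)$. Choose $\psi\in\mathcal M$ that takes this circle to the equator and $g(H)$ to a cap centred at the north pole. The inversion becomes the reflection in the equatorial plane. The vertical plane tangent to the boundary of the cap at $\psi g(\tau)$ meets the cap and its mirror image only at $\psi g(\tau)$ and $\psi g\sigma(\tau)$. Both caps lie on one side of it. This plane cuts $S^2$ in a circle. Let $\ell_\tau=0$ be the plane of the image of that circle under $\psi^{-1}$, with unit gradient and the appropriate sign.
\end{proof}

\begin{lemma}\label{l:route}
Let $g,h\in\mathcal M$, and let $F\subset S^2$ be closed and nowhere dense. There are $m\ge1$ and $\sigma_1,\dots,\sigma_m\in\mathcal R$ such that $h=g\sigma_1\cdots\sigma_m$ and the points $b_i=g\sigma_1\cdots\sigma_i(\infty)$, $0<i<m$, are distinct and lie outside $F$.
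\end{lemma}

\begin{proof}
The inversions form a connected analytic manifold in which $\mathcal R$ is open. By Sard's theorem, the map sending four inversions to their product has a regular point. By analyticity its regular points are dense, so one of them lies in $\mathcal R^4$. Thus the subgroup generated by $\mathcal R$ is open. It meets both components, and so equals $\mathcal M$.

The regular quadruple followed by its reverse is a word of eight letters whose product is the identity. The product map is a submersion at this word, which we call a block. Write $g^{-1}h$ as a word in $\mathcal R$ and append three blocks. Consider the nearby words with the same product. In such a word, a small change of a letter outside a block can be compensated inside that block.

We have $b_i=g\sigma_1\cdots\sigma_i(\infty)=h\sigma_m\cdots\sigma_{i+1}(\infty)$. Some block lies entirely after or entirely before position $i$. Varying the centre of $\sigma_i$ or of $\sigma_{i+1}$, respectively, moves $b_i$ over a neighbourhood. So the condition $b_i\notin F$ is dense.

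Now let $i<j$. Some block lies entirely before $i$, between $i$ and $j$, or after $j$. Vary $\sigma_{i+1}$, $\sigma_i$ or $\sigma_j$, respectively. This moves one of $b_i,b_j$ and fixes the other. So the condition $b_i\ne b_j$ is dense. All these conditions are also open, and there are finitely many of them.
\end{proof}

A \textit{frame} of a clause $v$ is an element $g_v\in\mathcal M$, and $o_v=g_v(\infty)$ is its \textit{base point}. If $v$ has a literal with unknown $P$ and function $\varphi$, put $g_{P,v}=g_v\varphi^{-1}$, regarding $\varphi$ as an element of $\mathcal M$. Then $g_{P,v}(\varphi(s))=g_v(s)$ and $g_{P,v}(\infty)=o_v$.

\begin{lemma}\label{l:frame}
Every scheme has a refinement, with a middle copy of each original unknown, whose clauses can be given frames so that the following hold.
\begin{itemize}
\item[(a)] Each unknown $P$ occurs in two or three clauses, once in each. Its sign in one of them, the \emph{central} clause $v$, is opposite to its sign in the others, the \emph{lateral} clauses $w$. Two unknowns share at most one clause.
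\item[(b)] For each lateral clause $w$ one has $g_{P,w}=g_{P,v}\sigma$ with $\sigma\in\mathcal R$. If there are two lateral clauses, one of these inversions is in $\mathcal R^+$ and the other is in $\mathcal R^-$.
\item[(c)] The base points are distinct. If $P$ occurs in three clauses, the plane of their base points contains no other base point.
\end{itemize}
\end{lemma}

\begin{proof}
First give frames to the original clauses. Next consider a copy $P$ that replaces an occurrence in an original clause $w$. It occurs with the opposite sign in an inclusion clause $v$. Put $g_v=g_{P,w}\sigma$ with $\sigma\in\mathcal R^+$. If $P$ occurs in a second inclusion clause $w'$, put $g_{w'}=g_v\sigma'$ with $\sigma'\in\mathcal R^-$. Each new base point ranges over an open set. So we can keep the base points distinct, with no four in a plane.

It remains to fill the gaps between successive copies of this kind. The inclusion clauses at the two ends of a gap already have frames $g$ and $h$. Apply Lemma \ref{l:route}, with $F$ the union of all circles through three base points chosen so far. Fill the gap with $m$ copies, and give the $m-1$ new inclusion clauses the frames $g\sigma_1\cdots\sigma_i$. For each of these copies, either of its two clauses may be called central.
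\end{proof}

The next proposition converts a system into a covering problem.

\begin{proposition}\label{pr:real}
Fix a scheme, an unknown $A$ of it, and $c>0$. There are integers $k,s_0$ and semialgebraic maps $\alpha,\beta:[s_0,\infty)\to\R^3$, defined with algebraic parameters, with the following property. To every system above $s_0$ with this scheme there corresponds a compact set $Q\subset\R^3$ such that:
\begin{itemize}
\item[(i)] $Q$ is a union of a fixed number of compact convex sets, each defined from the domains by a fixed first-order formula;
\item[(ii)] $\gamma(Q)\ge k$, with equality if the system has a solution with margin $c$;
\item[(iii)] if $Q$ is a union of $k$ convex sets, then for one of them, $G$, the sets $\alpha^{-1}(G)$ and $\beta^{-1}(G)$ are disjoint, and the system has one solution with $A=\alpha^{-1}(G)$ and another with $A=\R\setminus\beta^{-1}(G)$.
\end{itemize}
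\end{proposition}

\begin{proof}
Pass to the refinement of Lemma \ref{l:frame}, and let $c'$ be the margin from Lemma \ref{l:ref}. Each unknown $P$ will correspond to one convex piece. The piece contains the point $g_v(s)$ when its literal satisfies $v$ at $s$. A narrow window prevents it from containing two points that stand for contradictory literals.

We write $B(x,r)$ for a closed ball, and
\[
\cone(a,C)=\{a+\lambda(x-a):\lambda\ge0,\ x\in C\}.
\]
When an unknown $P$ is fixed, $v$ denotes its central clause and $w,w'$ its lateral clauses. Let $\ell^{P,w}_\tau$ be the functions of Lemma \ref{l:exp} for $g_{P,v}$ and $g_{P,w}$. If there is a second lateral clause, Lemma \ref{l:frame}(b) gives
\begin{equation}\label{eq:third}
\ell^{P,w}_\infty(o_{w'})<0.
\end{equation}
The frames and the objects chosen in Steps 1--3 do not depend on the domains. They are subject to finitely many first-order conditions, so we may take all their parameters algebraic.

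\medskip
\textit{Step 1. Marked points.}
For each $P$ choose a plane $\Pi_P$ that contains the base points of its clauses and no other base point. If $P$ has only two clauses, we require that $\ell^{P,w}_\infty$ does not vanish identically on $\Pi_P$. These planes are distinct, by Lemma \ref{l:frame}(a).

Choose $a_P\in\Pi_P$ in the open unit ball, outside the other planes and outside the convex hull of the base points in $\Pi_P$, with $\ell^{P,w}_\infty(a_P)<0$ for each lateral $w$. If there are two lateral clauses, \eqref{eq:third} allows us to take $a_P$ near the midpoint of $[o_w,o_{w'}]$.

Choose a plane $M_P$, the \textit{wall}, that strictly separates $o_v$ from $a_P$ and from the lateral base points. We require that the points $m_{P,w}=M_P\cap[o_v,o_w]$ lie in no $\Pi_{P'}$ with $P'\ne P$. This is possible because no such plane contains $[o_v,o_w]$.

For every clause $u$ choose a point $a_u$ with $|a_u|<2$ in the tangent plane of $S^2$ at $o_u$, off the tangent line of the circle $g_u(\widehat\R)$. Call the points $o_u,a_u,a_P,m_{P,w}$ \textit{marked}. Choosing the $a_u$ one after another, we ensure that the line through $a_u$ and $o_u$ contains no other marked point.

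For $s\in\widehat\R$, let $\mu_{u,s}$ be the affine function that vanishes at $a_u$ and on the tangent line of $g_u(\widehat\R)$ at $g_u(s)$, and equals $-1$ at the centre of this circle. It is continuous in $s$ and negative on the circle except at $g_u(s)$. The function $\mu_{u,\infty}$ is negative on the unit ball except at $o_u$.

\medskip
\textit{Step 2. Convex sets around the base points.}
For $r>0$ put
\begin{align*}
H_u&=\conv\Big(g_u(\widehat\R)\cup\bigcup_P\{a_P\}\cup\bigcup_{u'\ne u}B(o_{u'},r)\Big),
&J_u&=H_u\cap B(o_u,r),\\
W_P&=\conv\Big(\{a_P\}\cup\bigcup_{u\text{ contains }P}J_u\Big),
&R_P&=W_P\cap B(a_P,r).
\end{align*}
For all $P$ and $u$ we have $W_P\subset H_u$, and hence
\begin{equation}\label{eq:local}
W_P\cap B(o_u,r)\subset J_u.
\end{equation}
By Step 1 we can fix $r<1$ so small that the following hold.
\begin{itemize}
\item[(r1)] $\mu_{u,\infty}<0$ on $B(o_{u'},r)$ for $u'\ne u$. The only marked points in $\cone(a_u,B(o_u,r))$ are $a_u$ and $o_u$.
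\item[(r2)] The set $\cone(a_P,W_P)$ is closed and contains no marked point outside $\Pi_P$. The set $W_P$ contains no $a_u$ and misses $B(a_{P'},r)$ for $P'\ne P$.
\item[(r3)] $M_P$ strictly separates $B(o_v,r)$ from $B(a_P,r)$ and from the balls $B(o_w,r)$.
\item[(r4)] $\ell^{P,w}_\infty<0$ wherever $M_P$ meets a segment from $B(o_v,r)$ to $B(a_P,r)$ or to $B(o_{w'},r)$, $w'\ne w$.
\end{itemize}

\medskip
\textit{Step 3. Auxiliary cones.}
Choose coordinates in which no wall is horizontal. Let $\Gamma$ be the part of a large sphere about the origin where $x_3>3$. Take the sphere so large that $\Gamma$ has points on both sides of every wall. A line through two points of $\Gamma$ misses $B(0,2)$.

Let $Y$ be the compact set obtained from $\bigcup_PW_P$ by deleting the interiors of all balls $B(o_u,r)$ and $B(a_P,r)$. Its only marked points are the $m_{P,w}$. We cover $Y$ by the interiors of small balls $U\subset B(0,2)$ of two kinds.
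\begin{itemize}
\item An \textit{ordinary} ball is centred at an unmarked point. It comes with a point $h\in\Gamma$ such that $\cone(h,U)$ contains no marked point.
\item A \textit{special} ball is centred at $m_{P,w}$ and misses $W_{P'}$ for $P'\ne P$. It comes with two points $h',h''\in\Gamma$ strictly on opposite sides of $M_P$, with $h'$ on the side of $o_v$. The cones $\cone(h',U)$ and $\cone(h'',U)$ contain no marked point except $m_{P,w}$.
\end{itemize}
Each point of $Y$ is the centre of such a ball, because only finitely many lines through it have to be avoided. Keep a finite subcover. Perturb the points of $\Gamma$ that it uses so that they are distinct.

Call these points of $\Gamma$, together with all $a_u$ and $a_P$, the \textit{apexes}. Let $k$ be their number. From now on $s_0$ is large, in terms of $c'$ and the choices made so far.

\medskip
\textit{Step 4. The set $Q$.}
For $s\in I_u$ put
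\[
F_u(s)=\{x\in J_u:|x-g_u(s)|<s^{-11}\},\qquad
D_u=\conv\Big(\{a_u\}\cup\Big(J_u\setminus\bigcup_{s\in I_u}F_u(s)\Big)\Big).
\]
Since $s_0$ is large, $g_u(s)\in F_u(s)$.

Fix $P$. For $s\in I_v$ and $s'\in I_w$, let $\tau$ and $\tau'$ be the arguments of $P$ in the corresponding literals. Put $t=1/\tau$ and $t'=1/\tau'$. Call a pair $(x,y)$ \textit{admissible} if it belongs to $J_v\times R_P$, or to a set $F_v(s)\times F_w(s')$ with
\begin{equation}\label{eq:adm}
|t-t'|\ge\max(t,t')^5.
\end{equation}
The \textit{window} $K_P\subset M_P$ is the closed convex hull of the points $[x,y]\cap M_P$ over all admissible pairs. Put
\[
T'_P=\conv(K_P\cup J_v),\qquad T''_P=\conv\Big(K_P\cup R_P\cup\bigcup_wJ_w\Big).
\]
Both sets lie in $W_P$. By (r3), each meets $M_P$ exactly in $K_P$.

For an ordinary ball put $D_h=\conv(\{h\}\cup U)$. For a special ball put
\[
D_{h'}=\conv(\{h'\}\cup(U\cap T'_P)),\qquad D_{h''}=\conv(\{h''\}\cup(U\cap T''_P)).
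\]
These two sets meet $M_P$ only inside $K_P$. Let $Q$ be the union of all the sets $T'_P$, $T''_P$, $D_u$, $D_h$, $D_{h'}$ and $D_{h''}$. Then (i) holds.

\medskip
\textit{Step 5. Contradictory literals do not see each other.}
We claim that for every $\tau_0\ge s_0$ and every lateral $w$,
\begin{equation}\label{eq:block}
[g_{P,v}(\tau_0),g_{P,w}(\tau_0)]\not\subset Q.
\end{equation}
Let $z_0$ be the point where this segment meets $M_P$. It is close to $m_{P,w}$. By (r1), (r2) and Step 3, it can belong only to $T'_P$, $T''_P$ and the two sets built on the special ball at $m_{P,w}$. So it suffices to show that $z_0\notin K_P$.

Put $\ell=\ell^{P,w}_{\tau_0}$ and $t_0=1/\tau_0$. Then $\ell(z_0)=0$. We show that the supremum of $\ell$ over the points $z=[x,y]\cap M_P$ of admissible pairs is negative. If $y\in R_P$ or $y\in J_{w'}$ with $w'\ne w$, this follows from (r4) and continuity.

Now let $x\in F_v(s)$ and $y\in F_w(s')$. The plane $\ell=0$ is tangent to both circles $g_v(\widehat\R)$ and $g_w(\widehat\R)$. On each of them, $\ell$ is therefore a negative multiple of the squared distance to the point of tangency. The multiple is bounded away from zero uniformly in $\tau_0$. Also, $1/\tau$ is a regular parameter on each circle near its base point. By (r3), $z$ is a convex combination of $x$ and $y$ whose weights are bounded away from zero. Hence
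\[
\ell(z)\le-C_1\Delta+C_2\max(t,t')^{11},\qquad \Delta=(t-t_0)^2+(t'-t_0)^2,
\]
with positive constants independent of $s_0,\tau_0,s,s'$. By \eqref{eq:adm}, $\Delta\ge\frac12\max(t,t')^{10}$. Since $t,t'\le1/s_0$, we get $\ell(z)\le-C_1\Delta/2$. Finally, for fixed $t_0$ the quantity $\Delta$ is bounded away from zero on the closed set \eqref{eq:adm}, because this set does not contain $(t_0,t_0)$. This proves \eqref{eq:block}.

\medskip
\textit{Step 6. From coverings to solutions.}
Near an apex $a_P$, $a_u$ or $h\in\Gamma$, the set $Q$ is contained in $\cone(a_P,W_P)$, $\cone(a_u,D_u)$ or $\cone(h,U)$, respectively. So a convex subset of $Q$ that contains an apex lies in the corresponding cone. Of any two apexes, at least one is outside the cone of the other, by (r1), (r2) and Step 3. Thus $\gamma(Q)\ge k$, and in a covering by $k$ convex subsets each member contains exactly one apex. Given such a covering, let $G_P$ be the member containing $a_P$.

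Let $s\in I_u$. The point $g_u(s)\in Q$ is close to $o_u$. So the only cones that can contain it are that of $a_u$ and those of the $a_P$ with $P$ occurring in $u$. By (r1) and continuity, $\mu_{u,s}<0$ on $H_u\setminus\{g_u(s)\}$. Hence $\mu_{u,s}<0$ on $\cone(a_u,D_u)\setminus\{a_u\}$, and this cone misses $g_u(s)$. Therefore
\begin{equation}\label{eq:cover}
g_u(s)\in G_P\quad\text{for some $P$ occurring in $u$}.
\end{equation}

Let $P^+$ be the set of values $\varphi(s)$ such that $\varphi(s)\in P$ is a literal of a clause $u$, $s\in I_u$ and $g_u(s)\in G_P$. Define $P^-$ in the same way from the negative literals. By \eqref{eq:block}, $P^+\cap P^-=\varnothing$. By \eqref{eq:cover}, any choice of sets with $P^+\subset P\subset\R\setminus P^-$ solves the refined system.

Fix a middle copy $P$ of $A$. Let $\alpha$ and $\beta$ be the frames, restricted to $[s_0,\infty)$, of the inclusion clauses in which it occurs positively and negatively. Then $P^+=\alpha^{-1}(G_P)$ and $P^-=\beta^{-1}(G_P)$. Lemma \ref{l:ref} now gives (iii).

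\medskip
\textit{Step 7. From solutions to coverings.}
Take a solution of the refined system with margin $c'$. For each $u$ and $s\in I_u$, assign $F_u(s)$ to an unknown whose literal in $u$ holds at $s$ with this margin. Let $G_P$ be the convex hull of $R_P$ and the sets assigned to $P$.

Suppose that $F_v(s)$ and $F_w(s')$ are both assigned to $P$. The two literals have opposite signs, so $d(\tau,\tau')>c'$. Assume, by symmetry, that $t\ge t'$. Then
\[
3t^2(t-t')\ge t^3-t'^3>c't^3t'^3.
\]
If $t'\ge t/2$, this gives $t-t'\ge c't^4/24$. Otherwise $t-t'\ge t/2$. In both cases \eqref{eq:adm} holds, because $s_0$ is large.

Thus $G_P=\conv(X'\cup X'')$, where $X'\subset J_v$, $X''\subset R_P\cup\bigcup_wJ_w$, and all pairs in $X'\times X''$ are admissible. Let $\lambda=0$ be an affine equation of $M_P$. A segment $[x,y]$ with ends on opposite sides crosses the wall at
\[
\frac{|\lambda(y)|\,x+|\lambda(x)|\,y}{|\lambda(x)|+|\lambda(y)|}.
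\]
The numerator and denominator are affine in each of $x$ and $y$. So for $x\in\conv X'$ and $y\in\conv X''$, the crossing point is a convex combination of crossing points of admissible pairs. It therefore lies in $K_P$, and $G_P\subset T'_P\cup T''_P\subset Q$.

The sets $G_P$ together with $D_u,D_h,D_{h'},D_{h''}$ are $k$ convex subsets of $Q$. To see that they cover $Q$, take $x\in T'_P\cup T''_P$. If $x\in B(o_u,r)$, then $x\in J_u$ by \eqref{eq:local}, so $x$ lies in $D_u$ or in some $F_u(s)$. If $x\in B(a_{P'},r)$, then $P'=P$ by (r2), and $x\in R_P$. Otherwise $x\in Y$. Then $x$ lies in one of the balls of Step 3, and hence in a set built on that ball. This proves (ii).
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:main}
There are an integer $k$ and a computable sequence of compact semialgebraic sets $Q_n\subset\R^3$, each given as a union of a fixed number of compact convex semialgebraic sets, with the following properties.
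\begin{itemize}
\item[(i)] One has $\gamma(Q_n)=k$ for $n\notin E_0$ and $\gamma(Q_n)>k$ for $n\in E_0$. Thus it is undecidable, and in fact $\Pi^0_1$-complete, whether a compact semialgebraic subset of $\R^3$ is a union of $k$ convex sets.
\item[(ii)] If $n\notin E_0$, then every representation of $Q_n$ as a union of $k$ convex sets has a member that is neither tame nor co-enumerable.
\end{itemize}
\end{theorem}

\begin{proof}
Apply Proposition \ref{pr:real} to the scheme and the margin of Proposition \ref{pr:sys}. This gives $k$ and $s_0$. Let $Q_n$ correspond to the system $S_n$ above $s_0$. The two propositions give (i); membership in $\Pi^0_1$ was noted in Section \ref{sec2}.

For (ii), take $G$ as in Proposition \ref{pr:real}(iii). By Proposition \ref{pr:sys}(iii),
\[
\alpha(a_m)\in G\ \text{ for }m\in E_1,\qquad \beta(a_m)\in G\ \text{ for }m\in E_0.
\]
So $\alpha^{-1}(G)$ and $\beta^{-1}(G)$ are disjoint and both unbounded above. They cannot both be finite unions of intervals and points, so $G$ is not tame.

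Suppose that $G$ is co-enumerable. For every $m$, at least one of the algebraic points $\alpha(a_m)$, $\beta(a_m)$ lies outside $G$. Enumerate the algebraic points outside $G$ until one of the two appears. For $m\in E_0$ it is the first, and for $m\in E_1$ it is the second. This separates $E_0$ from $E_1$ recursively, which is impossible.
\end{proof}

\section{Coverings by three convex components}\label{sec5}

The number $k$ in Theorem \ref{th:main} is large. In a higher dimension it can be lowered to $3$, the least value that Theorem \ref{th:dec} allows.

Consider a graph with vertex set $V\subset\R^m$. Call a colouring \textit{stable} if $u',v'\in V$ have different colours whenever $|u-u'|\le4$ and $|v-v'|\le4$ for some edge $uv$.

\begin{lemma}\label{l:graph}
Let a graph have a semialgebraic vertex set $V\subset\R^m$ and a semialgebraic edge relation, with $|u-v|>2$ for all edges $uv$. One can compute a compact semialgebraic set $Q$, in a dimension depending only on $m$, such that:
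\begin{itemize}
\item[(i)] a representation of $Q$ as a union of $k$ convex sets yields a proper $k$-colouring;
\item[(ii)] a stable $k$-colouring yields a representation of $Q$ as a union of $k$ compact convex sets, and these sets are semialgebraic and computable from the colouring if the colouring is semialgebraic.
\end{itemize}
\end{lemma}

\begin{proof}
Regard $\R^m$ as a subset of the unit sphere $S^m$ by stereographic projection. Distances between vertices are still measured in $\R^m$. Let $\nu$ map $z\in S^m$ to the list of its monomials of degrees one and two, and put $C=\conv\nu(S^m)$. Each $x\in C$ is the barycentre $\int\nu\,d\pi$ of a probability measure $\pi$. For a polynomial $q$ of degree at most two, $q[x]=\int q\,d\pi$ is an affine function of $x$.

Say that $q$ \textit{fits} an ordered edge $(u,v)$ if $q(u)=2$, $q(v)=-1$, and
\[
q\le3\ \text{on }B(u,1),\qquad q\le-\tfrac34\ \text{on }B(v,1),\qquad q\le-12\ \text{elsewhere on }S^m.
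\]
Such polynomials exist. Take an affine function with the two prescribed values, and subtract a large multiple of the product of the squared chordal distances to $u$ and $v$. Each of these squared distances is affine on $S^m$.

If $q$ fits $(u,v)$ and $q[x]>0$, then
\begin{equation}\label{eq:mass}
\pi(B(u,1))>\tfrac15,\qquad \pi(B(u,1)\cup B(v,1))>\tfrac45.
\end{equation}
Let $U(x)$ be the set of $u$ such that $q[x]>0$ for some $q$ that fits some edge $(u,v)$. Put
\[
Q=\{x\in C:|u-u'|\le2\text{ for all }u,u'\in U(x)\}.
\]
This set is compact and semialgebraic. By \eqref{eq:mass}, it contains $\nu(V)$. If $uv$ is an edge and $x$ is the midpoint of $[\nu(u),\nu(v)]$, then $u,v\in U(x)$, so $x\notin Q$. Hence the preimage under $\nu$ of a convex subset of $Q$ contains no edge. This proves (i).

Given a stable colouring, let $V_i$ be the set of vertices within distance $2$ of a vertex of colour $i$. Put $G_i=\{x\in C:U(x)\subset V_i\}$. This is the intersection of $C$ with closed half-spaces. A point $x\in Q$ lies in $G_i$ if some vertex of $U(x)$ has colour $i$, and in every $G_i$ if $U(x)$ is empty.

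Conversely, let $x\in G_i$ and $u,u'\in U(x)$. Let $(u,v)$ be an edge witnessing $u\in U(x)$. By \eqref{eq:mass}, $B(u',1)$ meets $B(u,1)$ or $B(v,1)$. In the second case, colour $i$ occurs within distance $2$ of $u$ and within distance $4$ of $v$, contrary to stability. So $|u-u'|\le2$, and $x\in Q$.
\end{proof}

\begin{theorem}\label{th:three}
There is a dimension $N$ in which no algorithm decides whether the union of four given compact convex semialgebraic sets is a union of three convex sets.
\end{theorem}

\begin{proof}
Take a machine with $l$ registers that halts on input $n$ exactly when $n\in E_0$. We may assume that it never returns to its initial state. By tripling the states, we may also assume that each state has a \textit{phase} $p\in\mathbb Z/3$, which is initially $0$ and increases by one at each step. Number the states by positive integers.

The vertices are the triples $(j,t,x)$, where $j$ is a state, $t\ge1$ and $x\in[-t,t]^l$. There are also three vertices $e_p=(-p,1,0)$, $p=0,1,2$, which form a triangle. The other edges are as follows.
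\begin{itemize}
\item Every vertex of phase $p$ is joined to $e_{p+2}$. If its state is final, it is also joined to $e_{p+1}$.
\item The vertex with the initial state, $t=n$ and $x=(n,0,\dots,0)$ is joined to $e_0$.
\item A vertex $(j,t,x)$ with nonfinal state is joined to its successor $(j',t+1,x')$. Here $(j',x')$ results from one instruction, with each zero test replaced by the test of being less than $1/2$.
\end{itemize}
Place the vertex $(j,t,x)$ at the point $1000(j,t^3,t^2x)\in\R^{l+2}$, and apply Lemma \ref{l:graph} to get a set $Q$. Give $e_p$ and the vertices of phase $p$ the colour $p$, except that vertices with the initial state get a fourth colour. This colouring is stable and semialgebraic. So $Q$ is a union of four explicit compact convex sets.

In a proper $3$-colouring, name the colours so that $e_p$ has colour $p$. A vertex of phase $p$ has colour $p$ or $p+1$; in the second case call it \textit{active}. The starting vertex is active, and so is the successor of an active vertex. No vertex with a final state is active. Hence $\gamma(Q)>3$ if the machine halts.

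Suppose that it runs forever, through the vertices $(j_i,t_i,x_i)$ with $t_i=n+i$. Put $\varepsilon_i=\frac14-\frac1{8t_i}$. Declare active the vertices $(j_i,t,x)$ with $\|(t,x)-(t_i,x_i)\|_\infty\le\varepsilon_i$ for some $i$. We check that the resulting colouring is stable.

If two vertices are placed within distance $4$, they have the same state, and $|t-t'|(t^2+tt'+t'^2)\le1/250$. Moreover,
\[
t^2\|x-x'\|_\infty\le\|t^2x-t'^2x'\|_\infty+t'(t+t')|t-t'|\le\tfrac1{125}.
\]
So their coordinates differ by at most $1/(125t^2)$, where $t$ may be taken from either vertex. In particular, all vertices near the starting one are active. This settles the edges at $e_0,e_1,e_2$.

Let $v$ be the successor of $u$, and let $u'$ and $v'$ be placed within distance $4$ of $u$ and $v$. Their colours can agree only if $u'$ is active and $v'$ is not. Suppose that $u'$ is active with index $i$. The coordinates of $u$ are then within $\varepsilon_i+1/(70t_i^2)<1/2$ of $(t_i,x_i)$. So the instruction acts at $u$ by the same translation as in the run. The coordinates of $v'$ are therefore within
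\[
\varepsilon_i+\frac1{70t_i^2}+\frac1{125t_i^2}\le\varepsilon_i+\frac1{16t_i^2}\le\varepsilon_{i+1}
\]
of $(t_{i+1},x_{i+1})$, and $v'$ is active. Thus $\gamma(Q)\le3$ exactly when $n\notin E_0$.
\end{proof}

\begin{example}\label{ex}
Take $V=\R$, and join $u$ to $v$ when $|u-v|=100$. Colouring consecutive intervals of length $60$ cyclically with three colours is stable. The set $\nu(S^1)$ spans a four-dimensional affine space. So Lemma \ref{l:graph} gives a compact semialgebraic set in $\R^4$ that is a union of three convex sets. It is not a union of \textit{any} finite number of tame convex sets: the preimage in $V$ of one of them would contain a half-line, and hence an edge.
\end{example}

\section{Minimal convex majorants and the reduction of exhausters}\label{sec6}

We use the following facts from \cite[Theorems 3.2, 3.4 and 4.1]{Gor}. Let $f:\R^n\to\R$. The epigraphs of the members of $\Sigma^+(f)$ are the convex components of the epigraph of $f$. Every convex majorant of $f$ dominates a member of $\Sigma^+(f)$. The members of $\Sigma^+(f)$ are sublinear if $f$ is p.h., and Lipschitz if $f$ is Lipschitz.

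Let $e(f)$ be the least cardinality of a subfamily of $\Sigma^+(f)$ whose pointwise minimum is $f$. By these facts, $e(f)$ is the least number of convex functions with minimum $f$, and it equals the convexity number of the epigraph.

Let $p$ be Lipschitz and p.h. A finite upper exhauster of $p$ is a family of compact convex sets $C_1,\dots,C_k$ with
\[
p(x)=\min_i\max_{y\in C_i}\langle x,y\rangle\quad\text{for all }x.
\]
When $p$ has such an exhauster, $e(p)$ is the least possible $k$. Since $p$ is its own directional derivative at the origin, $\Sigma^+(p)$ is the Demyanov--Rubinov superdifferential $\partial^+_{DR}p(0)$.

\begin{theorem}\label{th:fun}
Let $k$ and $N$ be as in Theorems \ref{th:main} and \ref{th:three}.
\begin{itemize}
\item[(i)] No algorithm decides whether the minimum of finitely many given convex Lipschitz semialgebraic functions on $\R^3$ is a minimum of $k$ convex functions.
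\item[(ii)] No algorithm decides whether a p.h.\ function on $\R^4$, given by a finite semialgebraic upper exhauster, has an upper exhauster with $k$ members. In $\R^{N+1}$, no algorithm decides whether such an exhauster with four members can be replaced by one with three.
\item[(iii)] There is a p.h.\ function $p$ on $\R^4$ with a finite semialgebraic upper exhauster such that every smallest exhaustive subfamily of $\partial^+_{DR}p(0)$ has a member that is neither tame nor computable.
\item[(iv)] There is a Lipschitz semialgebraic p.h.\ function on $\R^5$ that has an upper exhauster with three members, but no finite upper exhauster consisting of tame sets.
\item[(v)] For continuous semialgebraic functions in any dimension, the inequality $e(f)\le2$ is decidable.
\end{itemize}
\end{theorem}

\begin{proof}
For a nonempty compact $Q\subset\R^n$, let $\widehat Q=\{\lambda(x,1):\lambda\ge0,\ x\in Q\}$. Put $f_Q=\dist(\cdot,Q)$ and $p_Q=\dist(\cdot,\widehat Q)$. Both functions are Lipschitz, $p_Q$ is p.h., and both are semialgebraic if $Q$ is.

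If $Q=C_1\cup\dots\cup C_m$ with $C_i$ nonempty, compact and convex, then $f_Q=\min_if_{C_i}$ and $p_Q=\min_ip_{C_i}$. Here $f_{C_i}$ is convex, and $p_{C_i}$ is the support function of the intersection of the unit ball with the polar cone of $\widehat C_i$.

Conversely, if $f_Q=\min_ig_i$ with $g_i$ convex, then $Q$ is the union of the convex sets $\{g_i\le0\}$. If $p_Q=\min_ig_i$, then $Q$ is the union of the sets $\{x:g_i(x,1)\le0\}$. Such a set is tame if $g_i$ is tame, and co-enumerable if $g_i$ is computable.

Thus $e(f_Q)=e(p_Q)=\gamma(Q)$ whenever $\gamma(Q)$ is finite. Assertions (i)--(iv) follow from Theorems \ref{th:main} and \ref{th:three} and Example \ref{ex}. Assertion (v) is Theorem \ref{th:dec} applied to the epigraph.
\end{proof}

\section{Conclusion}

The canonical family $\Sigma^+(f)$ always contains an exhaustive subfamily of least cardinality. For semialgebraic $f$, however, neither this cardinality nor the members of such a subfamily can be computed in general. Therefore no reduction algorithm for finite exhausters attains the least cardinality on all semialgebraic inputs in dimension four or more. For closed sets, dimension three and three convex pieces are the exact thresholds, each taken separately.

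Three questions remain open. We do not know whether Theorem \ref{th:main}(i) holds with $k=3$. Our construction does not apply to real-valued functions on $\R^2$ or to p.h.\ functions on $\R^3$. Finally, we do not know whether one can decide if a semialgebraic function has a finite exhaustive family at all.

\end{document}
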